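\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}

\begin{document}
\begin{center}
{\large\bf A Quasi-Analyticity Threshold for Distribution Free Truncated Kernel Ridge Regression with Periodic Kernels}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}--- The truncated kernel ridge regression (TKRR) of Ben Saber and Karoui keeps $N$ of the $n$ columns of a random Gram matrix. It is meant to work for every sampling density that is bounded above. We determine how far this is possible for translation invariant kernels on the $d$-dimensional torus with eigenvalues of order $e^{-w(|k|)}$, where $w(t)=O(t)$ is a regular weight. Let $\cE_N$ be the expected squared error of best approximation from $N$ random columns, in the worst case over the unit ball of the kernel's Hilbert space and over densities bounded by $B>1$. If $\int^\infty w(t)t^{-2}dt$ converges, then $\cE_N\asymp 1/N$, and the lower bound holds already for a constant target. If it diverges, that is, if the kernel is quasi-analytic, then $N\cE_N\to0$. When $w(t)=o(t)$ and $\int_{\log R}^Rw(t)t^{-2}dt\to\infty$, we prove the exact law
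$$\frac2\pi\int_{\log(1/\cE_N)}^{N^{1/d}}\frac{w(t)}{t^2}\,dt\longrightarrow\tau_B,$$
where $\tau_B$ is the radius of a ball of relative volume $1-1/B$. When $w(t)\asymp t$, we have $\log(1/\cE_N)\asymp N^{1/d}$. We then study the worst-case empirical risk of the TKRR at a fixed noise level. For $w(t)=t^\beta$, it attains the risk bound of full kernel ridge regression with $O(\log^dn)$ columns if $\beta=1$. For every $0<\beta<1$, it needs $n^{1-o(1)}$ columns, whatever the regularization parameter.

\section{Introduction}

Consider the regression model
$$Y_i=f^*(X_i)+\varepsilon_i,\qquad 1\le i\le n.$$
The covariates $X_i$ are i.i.d.\ with an unknown law $\rho$ on a compact set $\pmb X\subset\mathbb R^d$. The errors are i.i.d., centered, independent of the covariates, and have variance $\sigma^2>0$. The target $f^*$ lies in the reproducing kernel Hilbert space (RKHS) $\cH$ of a kernel $\mathbb K$. To reduce the cost of kernel ridge regression (KRR), Ben Saber and Karoui \cite{BK} proposed the estimator
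\begin{equation}\label{tkrr}
\widehat f_{N,\lambda}=\frac1n\sum_{j=1}^N\widehat\omega_j\mathbb K(X_j,\cdot),\qquad \widehat\omega=(A_N^*A_N+\lambda I)^{-1}A_N^*\pmb Y,
\end{equation}
where $A_N=\frac1n[\mathbb K(X_i,X_j)]_{i\le n,\,j\le N}$. They call it distribution free because they only require $d\rho/dP$ to be bounded above, where $P$ is a reference measure. They choose $N$ from the eigenvalues of the kernel under $P$. With bounded eigenfunctions, their rules are $N\asymp\log n$ for exponential decay and $N\asymp n^{1/(2s+1)}$ for the decay $j^{-2s}$. Their risk bound also assumes that certain expansion coefficients of $f^*$ are small, which excludes every fixed nonzero target when $1\ll N\ll n$ (Remark \ref{H3}). We ask for which kernels a small distribution free truncation order exists without that assumption, and how small it can be.

Three lines of earlier work are relevant. The first concerns uniform Nystr\"om subsampling, which uses the same span of columns as \eqref{tkrr}. Bach \cite{Bach} and Rudi, Camoriano and Rosasco \cite{RCR} show that it suffices to take $N$ of the order of the maximal leverage, times a logarithm. The maximal leverage depends on $\rho$, and the general estimate for it gives a squared approximation error $O(\log N/N)$. Yang, Pilanci and Wainwright \cite{YPW} give examples of irregular designs on which uniform subsampling fails. Our hard sampling laws use the same idea of a rarely visited region. The second line bounds eigenvalues and effective dimensions of smooth kernels uniformly over designs \cite{Belkin,JAT}. Such bounds show that few well chosen functions suffice, but not that i.i.d.\ columns do. The third concerns kernel extrapolation. Vazquez and Bect \cite{VB}, Yarotsky \cite{Yar} and Karvonen \cite{Kar} relate the possibility of predicting away from the nodes to the decay of the spectrum and to the absence of bump functions in $\cH$.

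We work with periodic kernels whose eigenvalues are of order $e^{-w(|k|)}$, $k\in\mathbb Z^d$, for a regular weight $w(t)=O(t)$, and with laws satisfying $d\rho/dP\le B$, where $B>1$. Our first result, Theorem \ref{main}, concerns the worst-case approximation error $\cE_N$, which bounds from below the prediction risk of every estimator in the span of the columns. The order $1/N$ can be improved if and only if the kernel is quasi-analytic. Under a mild growth condition we also find the size of the improvement. Our second result, Theorem \ref{risk}, concerns the empirical risk of \eqref{tkrr}, for weights growing at least like a power of $t$. Three cases illustrate both results.

\begin{center}
\begin{tabular}{lll}\hline
$w(t)$ & $\cE_N$ & least $N$ for risk $n^{-1}\log^qn$\\ \hline
$bt^\beta$, $0<\beta<1$ & $\asymp1/N$ & $n^{1-o(1)}$\\
$bt/\log t$ & $\exp(-N^{1/(d\gamma)+o(1)})$ & $(\log n)^{d\gamma+o(1)}$\\
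$bt$ & $\exp(-\Theta(N^{1/d}))$ & $\asymp(\log n)^d$\\ \hline
\end{tabular}
\end{center}
Here $q$ is any sufficiently large constant, $\gamma=\exp(\pi\tau_B/(2b))$, and $\tau_B$ is the radius of a ball of relative volume $1-1/B$. The effective dimension is polylogarithmic in $n$ in all three rows, so it does not determine the number of columns.

The analytic tools have classical origins. The dichotomy is that of Denjoy and Carleman. We use Ingham's products \cite{Ing} and Carleman's method of harmonic estimation \cite{Car}. Bounds on the number of zeros of a quasi-analytic function of one variable go back to Hirschman \cite{Hir} and Bang \cite{Bang}; see \cite{NSV}, where the sharper constant is attributed to Hirschman's approach. We combine a Remez inequality with a Taylor remainder as in \cite{NSV}, whose results have multivariate versions \cite{JM,Rai}. To our knowledge, the characterization of distribution free subsampling and the matching bounds for random columns are new.

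Section 2 fixes the setting and lists the results we quote. Section 3 treats the approximation error and Section 4 the empirical risk. Section 5 applies the results to Sobolev and compactly supported kernels.

\section{Preliminaries on periodic kernels and sampling laws}

We identify $\pmb X=[-\pi,\pi]^d$ with the flat torus and let $P$ be its uniform probability measure. The open geodesic ball of radius $r$ about $0$ is $U_r$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$, $\|g\|_n^2=\frac1n\sum_ig(X_i)^2$ and $\sinc z=(\sin z)/z$. A real measure $\nu$ has total variation $\|\nu\|$ and Fourier coefficients $\widehat\nu(k)=\int e^{-ik\cdot x}d\nu$. The following hypotheses hold throughout.

\medskip\noindent
${\bf H_K:}$ $\mathbb K(x,y)=\kappa(x-y)$, where $\kappa(x)=\sum_{k\in\mathbb Z^d}\widehat\kappa(k)e^{ik\cdot x}$, and the sequence $\widehat\kappa(k)=\widehat\kappa(-k)\asymp e^{-w(|k|)}$ is summable.

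\medskip\noindent
${\bf H_w:}$ $w:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and $C^1$ on $(0,\infty)$, and $tw'(t)$ is nondecreasing. As $t\to\infty$, $w(t)=O(t)$ and $tw'(t)/w(t)$ has a limit $\beta$.

\medskip
It follows that $\beta\in[0,1]$, that $w(t)=t^{\beta+o(1)}$, and that $w(at)/w(t)\to a^\beta$ locally uniformly in $a>0$. Examples are $s\log(1+t^2)$ with $2s>d$, $bt^\beta$ with $0<\beta\le1$, and $bt/\log t$ continued linearly for small $t$. The integral operator on $L^2(P)$ is injective. Its eigenvalues are the $\widehat\kappa(k)$, and its real trigonometric eigenfunctions are bounded by $\sqrt2$. Put
$$\Lambda(a,b)=\frac2\pi\int_a^b\frac{w(t)}{t^2}\,dt.$$
We call $\mathbb K$ \emph{quasi-analytic} if $\Lambda(1,\infty)=\infty$. This forces $\beta=1$.

Fix $B>1$. Let $\cP_B$ be the set of laws with $d\rho/dP\le B$, and define $\tau_B$ by $P(U_{\tau_B})=1-1/B$. With $\mathbb K_x=\mathbb K(x,\cdot)$ and $\cH_N=\mathrm{Span}\{\mathbb K_{X_j}:j\le N\}$, set
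$$\cE_N=\sup_{\rho\in\cP_B}\ \sup_{\|f\|_\cH\le1}\ \E\inf_{g\in\cH_N}\|f-g\|_\rho^2.$$
Let $\cE_N^\infty\ge\cE_N$ be the same quantity with the uniform norm in place of $\|\cdot\|_\rho$. Our lower bounds use the laws
\begin{equation}\label{hard}
\rho_N=\Big(1-\frac1{2N}\Big)\rho_0+\frac1{2N}P\in\cP_B,
\end{equation}
where $\rho_0\in\cP_B$ and $\rho_0(U_r)=0$. Unless stated otherwise, $r=\tau_B$ and $\rho_0$ is uniform outside $U_r$. Under $\rho_N$, the points $X_1,\dots,X_N$ all avoid $U_r$ with probability at least $1/2$, while $\|g\|_{\rho_N}^2\ge\|g\|_P^2/(2N)$ for every $g$.

Constants $c,C>0$ may change from line to line. They may depend on $d$, $B$, $\sigma$, the kernel and fixed parameters, but not on $n$, $N$, $\rho$, $\lambda$ or the target. We quote four results.

\medskip\noindent{\bf Remez inequality} \cite{BG}: {\it If $V\subset\mathbb R^d$ is a convex body, $E\subset V$ has positive measure and $p$ is a polynomial of degree at most $\ell$, then $\sup_V|p|\le(4d|V|/|E|)^\ell\sup_E|p|$.}

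\medskip\noindent{\bf Vapnik--Chervonenkis inequality} \cite{VC}: {\it Consider a class of sets of VC dimension at most $v$, where $v\ge1$. For an absolute constant $C$, a sample of $M\ge Cv$ i.i.d.\ points meets every set of the class that has probability at least $1/2$, except with probability $e^{-M/C}$.}

\medskip\noindent{\bf Control by two points} \cite[Theorem 3.1.1]{Tal}: {\it Let $x$ have i.i.d.\ coordinates and let $\mathbb P(x\in G)\ge1/2$. Except with probability $4\cdot2^{-k}$, there are $y,y'\in G$ such that $x_i\in\{y_i,y_i'\}$ for all but at most $k$ indices $i$.}

\medskip\noindent{\bf Matrix Chernoff inequality} \cite{Tropp}: {\it Let $\Phi_i\in\mathbb R^M$ be i.i.d., with $|\Phi_i|^2\le2M$ and $\E\Phi_i\Phi_i^T\succeq aI$. Then $\frac1n\sum_{i\le n}\Phi_i\Phi_i^T\succeq\frac a2I$, except with probability $Me^{-an/(16M)}$.}

\section{Distribution free approximation by random columns}

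The elements of $\cH_N$ are the functions $\kappa*\nu$ with $\nu$ carried by $X_1,\dots,X_N$. We first prove two lemmas for the lower bounds, then a lemma and a proposition for the upper bounds. The first lemma limits what can be approximated when the nodes miss a ball.

\begin{lemma}\label{gap}
Let $r>0$, and let $\nu$ be a real measure carried by $\pmb X\setminus U_r$.

(a) If $\Lambda(1,\infty)<\infty$, then $\|\kappa*\nu-1\|_P\ge c_r$, where $c_r>0$ does not depend on $\nu$.

(b) Let $\beta=1$, $w(t)=o(t)$ and $0<\tau<r$. There is $m_0$, independent of $\nu$, with the following property. If $m_0\le m\le L$, $\Lambda(m,L)\le\tau$ and $\|\nu\|\le e^L$, then $\|\kappa*\nu-1\|_P\ge e^{-m}$.
\end{lemma}

\noindent{\bf Proof:} Let $F$ be an even entire function with $F(0)=1$, $|F(z)|\le e^{r|\mathrm{Im}\,z|}$, and $F(x)=O(|x|^{-d-1})$ on $\mathbb R$. Then $F(\sqrt{\xi\cdot\xi})$ is entire on $\mathbb C^d$, and $|\mathrm{Im}\sqrt{\xi\cdot\xi}|\le|\mathrm{Im}\,\xi|$. By the Paley--Wiener theorem, $F(|\xi|)$ is the Fourier transform of a continuous function vanishing for $|x|\ge r$. Periodization shows that $\sum_kF(|k|)e^{ik\cdot x}$ vanishes outside $U_r$. Hence $\sum_kF(|k|)\widehat\nu(k)=0$.

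Put $\Delta=\|\kappa*\nu-1\|_P$. Since $|\widehat\kappa(k)\widehat\nu(k)-\delta_{k,0}|\le\Delta$, we obtain for every $R>0$
\begin{equation}\label{dual}
c\le\Delta\sum_{|k|\le R}|F(|k|)|e^{w(|k|)}+\|\nu\|\sum_{|k|>R}|F(|k|)|.
\end{equation}

(a) Let $W(t)=w(t)+(d+1)\log(1+t)$, and define $s_j$ by $W(s_j)=j$ for large integers $j$. As $\int_1^\infty W(t)t^{-2}dt<\infty$, we can choose $j_0$ with $e\sum_{j>j_0}1/s_j\le r$. Take
\begin{equation}\label{ingham}
F(z)=\prod_{j>j_0}\sinc(ez/s_j).
\end{equation}
At a point $x>0$, each factor with $s_j\le x$ has modulus at most $1/e$. So $|F(x)|\le e^{j_0+1-W(x)}$, and it suffices to let $R\to\infty$ in \eqref{dual}.

(b) Choose $q>q'>1$ and $0<a\le1$ with $q\tau+2a\le r$. We use the classical integral
$$\int_0^\infty-\log|\cos(1/u)|\,du=\int_0^\infty\frac{-\log|\cos u|}{u^2}\,du=\frac\pi2.$$
It allows us to fix $T>1$ such that the continuous function $\psi(u)=\min(T,-\log|\cos(1/u)|)$ satisfies $\frac{2q}\pi\int_{1/T}^T\psi>q'$. Put $M=\lceil3L\rceil$ and $R=eM/a$. Let the $s_j$ now be the points of $[m/T,TR]$ at which $\frac{2q}\pi w$ is an integer, and take
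$$F(z)=\sinc^M(az/M)\prod_j\cos(z/s_j).$$
Integration by parts and $w(t)=o(t)$ give
$$\sum_j\frac1{s_j}\le\frac Tm+\frac{2q}\pi\int_{m/T}^{TR}\frac{dw(s)}s\le q\Lambda(m,L)+o(1)$$
as $m\to\infty$, uniformly in $L\ge m$. So $F$ has the required growth when $m$ is large.

Let $m\le x\le R$. As $x\to\infty$, the measures $w(x)^{-1}\sum_j\delta_{s_j/x}$ converge weakly on $[1/T,T]$ to $\frac{2q}\pi du$, because $w(ux)/w(x)\to u$. Therefore, for large $m$,
$$-\log|F(x)|\ge\sum_{x/T\le s_j\le Tx}\psi(s_j/x)\ge q'w(x).$$
Also $|F|\le1$ on $\mathbb R$. So the first sum in \eqref{dual} is at most $Cm^de^{w(m)}+C\le e^{m/2}$. For $x>R$ we have $|F(x)|\le e^{-M}(R/x)^M$, so the second sum is at most $CR^de^{-M}\le e^{-2L}$. Thus $c\le\Delta e^{m/2}+e^{-L}$, which proves (b). \qed

\medskip
To apply (b) to every element of $\cH_N$, we must control the cancellation between random columns.

\begin{lemma}\label{coef}
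Let $\beta>0$. With probability tending to one as $N\to\infty$, uniformly in $\rho\in\cP_B$, every measure $\nu$ carried by $X_1,\dots,X_N$ satisfies
$$\|\nu\|\le e^{Cw(N^{1/d})}\|\kappa*\nu\|_P.$$
\end{lemma}

\noindent{\bf Proof:} By rejection sampling, the nodes can be realized, with probability tending to one, as a subset of $\lceil2BN\rceil$ independent uniform points. So we may assume $\rho=P$. Put $L=\lceil\log^2N\rceil$, $r=LN^{-1/d}$ and $Q=[-r,r]^d$. Let $x_1,\dots,x_{N-1}$ be independent and uniform. Call this tuple \emph{$a$-good} if some polynomial $p$ of degree at most $aL$ satisfies
$$p(0)=1,\qquad\sup_Q|p|\le e^{aL},\qquad p(x_i)=0\ \text{ whenever }x_i\in Q.$$

By Markov's inequality, $2Q$ contains at most $4L^d$ of the points with probability at least $3/4$. In that case a nonzero polynomial $p$, of degree at most $4L$ in each variable, vanishes at all of them. Normalize it by $\sup_{2Q}|p|=1$. By the Remez inequality, there is $a=a(d)\ge4d$ such that $|p(y)|\ge e^{-aL}$ for at least two thirds of the $y\in Q$. For these $y$, the polynomial $p(y+\cdot)/p(y)$ shows that $(x_i-y)_i$ is $a$-good. The law of the tuple is translation invariant, so the tuple is $a$-good with probability at least $1/2$.

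We now use control by two points. Except with probability $CN^{-2}$, all but $C\log N$ coordinates are shared with one of two $a$-good tuples, and all $|x_i|\ge N^{-3}$. Multiply the two corresponding polynomials and the factors $1-x\cdot x_i/|x_i|^2$ for the remaining coordinates. Each such factor is bounded by $CN^3$ on $Q$. Hence, for an integer $a'=a'(d)$, the tuple is $a'$-good with probability $1-CN^{-2}$.

For the resulting polynomial $p$, set
$$G(x)=p(x)\prod_{l=1}^d\sinc^{(a'+1)L}(6x^{(l)}/r).$$
If $u=|x|_\infty/r\ge1$, Chebyshev's growth inequality on the line through $0$ and $x$ gives $|p(x)|\le(2eu)^{a'L}$. Hence $|G(x)|\le(6u)^{-L}$. The Fourier transform of $G$ is supported in $|\xi|\le CL/r=CN^{1/d}$. So the periodization $g$ of $G$ is a trigonometric polynomial of degree at most $CN^{1/d}$, and
$$\|g\|_\infty\le e^{CL},\qquad|g(0)-1|\le C6^{-L},\qquad|g(x_i)|\le C6^{-L}\ \text{ for all }i.$$

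With probability $1-C/N$, this construction succeeds for each of the $N$ tuples $(X_i-X_j)_{i\ne j}$. Choose $j$ so that $\nu$ has its largest atom in modulus at $X_j$. For large $N$,
$$\frac{\|\nu\|}{2N}\le\Big|\int g(x-X_j)\,d\nu(x)\Big|\le e^{CL}\max_{|k|\le CN^{1/d}}|\widehat\nu(k)|\le e^{CL+w(CN^{1/d})}\|\kappa*\nu\|_P.$$
The lemma follows, since $L=o(w(N^{1/d}))$ and $w(Ct)=O(w(t))$. \qed

\medskip
We turn to upper bounds. For $0<\theta<1$ and a real function $h=\sum_k\widehat h(k)e^{ik\cdot x}$, put
$$[h]_\theta=\sum_k|\widehat h(k)|e^{\theta w(|k|)}.$$
Random zeros force such a function to be very flat at points that are spread over the torus.

\begin{lemma}\label{flat}
Let $\beta=1$, $0<\theta<1$ and $\tau>\tau_B$. There is $c_0>0$ such that the following holds for large $N$, with $t=c_0N^{1/d}$. For each $\rho\in\cP_B$ there is a finite set $Z$ such that every point of $\pmb X$ is within distance $\tau$ of $Z$. With probability at least $1-e^{-w(t)}$, every $h$ with $[h]_\theta\le1$ that vanishes at $X_1,\dots,X_N$ satisfies
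$$|\partial_v^ih(z)|\le t^ie^{-w(t)}\qquad(z\in Z,\ |v|=1,\ 0\le i\le2w(t)).$$
\end{lemma}

\noindent{\bf Proof:} Put $\ell=\lceil4w(t)\rceil$. By $\bf H_w$, for large $t$ the function $u^\ell e^{-\theta w(u)}$ decreases on $u\ge5t/\theta$. Therefore
\begin{equation}\label{der}
\|\partial_v^\ell h\|_\infty\le(5t/\theta)^\ell.
\end{equation}
Let $\Gamma$ be a large constant, which is chosen before $c_0$. Partition $\pmb X$ into cubes of a common side $\delta\in[\ell/(2\Gamma t),\ell/(\Gamma t)]$. Since $w(t)=O(t)$, we have $\delta\le C/\Gamma$.

Let $\tau'=(\tau+\tau_B)/2$. Every ball of radius $\tau'$ has $\rho$-mass at least
$$2\alpha:=1-B\big(1-P(U_{\tau'})\big)>0.$$
Call a cube $Q$ \emph{heavy} if $\rho(Q)\ge\alpha P(Q)$. The other cubes have total mass at most $\alpha$, so each of these balls meets a heavy cube. Let $Z$ be the set of centers of the heavy cubes. It has the covering property when $\Gamma$ is large.

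Let $Q$ be heavy, let $p\ne0$ have degree less than $\ell$, and put $C_1=8dB/\alpha$ and
$$E_p=\{x\in Q:\ |p(x)|\ge C_1^{-\ell}\sup\nolimits_Q|p|\}.$$
The Remez inequality gives $P(Q\setminus E_p)\le\alpha P(Q)/(2B)$. Hence $\rho(E_p)\ge\rho(Q)/2$. The sets $E_p$ form a class of VC dimension $O(\ell^d)$. The number of nodes in $Q$ is binomial, with mean at least $\alpha(\ell/(4\pi\Gamma c_0))^d$. Apply the binomial Chernoff bound, then the Vapnik--Chervonenkis inequality to the conditional law on $Q$. If $c_0$ is small, every $E_p$ contains a node, except with probability $e^{-\ell}$. There are at most $N$ cubes, and $Ne^{-\ell}\le e^{-w(t)}$ for large $N$.

On the resulting event, let $p$ be the Taylor polynomial of $h$ of degree $\ell-1$ at the center $z$ of a heavy cube $Q$. By \eqref{der}, $\sup_Q|h-p|\le(5e\sqrt d/(\theta\Gamma))^\ell$. If $p\ne0$, then $h$ vanishes at a point of $E_p$. So $\sup_Q|p|\le(C_2/\Gamma)^\ell$, with $C_2$ independent of $\Gamma$. The coefficients of a polynomial of degree less than $\ell$ are at most $3^\ell$ times its maximum modulus on $[-1,1]$. Applying this to $s\mapsto p(z+s\delta v/2)$ gives, for $i\le\ell/2$,
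$$|\partial_v^ih(z)|\le\Big(\frac{2\ell}\delta\Big)^i\Big(\frac{3C_2}\Gamma\Big)^\ell\le t^i\Big(\frac{6C_2}{\sqrt\Gamma}\Big)^\ell.$$
This is at most $t^ie^{-\ell}$ when $\Gamma$ is large. \qed

\begin{proposition}\label{prop}
Let $\beta=1$, $0<\theta<1$ and $\tau>\tau_B$. There are $c_0,c,C>0$ such that the following holds for large $N$. Let $t=c_0N^{1/d}$, and let $m\in[1,t]$ satisfy $\theta\Lambda(m,t)\ge\tau$. For each $\rho\in\cP_B$, with probability at least $1-e^{-w(t)}$,
\begin{equation}\label{small}
\|h\|_\infty\le Ce^{-cm}[h]_\theta\quad\text{for every $h$ vanishing at }X_1,\dots,X_N.
\end{equation}
Moreover,
\begin{equation}\label{upper}
\cE_N^\infty\le C\big(e^{-cm}+e^{-w(t)}\big).
\end{equation}
\end{proposition}

\noindent{\bf Proof:} Fix $\tau_B<\tau_1<\tau_2<\tau$, and work on the event of Lemma \ref{flat} for the radius $\tau_1$. Let $[h]_\theta\le1$, $z\in Z$, $|v|=1$ and $\phi(r)=h(z+rv)$. It suffices to bound $\phi$ on $[0,\tau_1]$. Both $\phi$ and $\phi'$ are bounded by a constant on $\mathbb R$. Hence
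$$\Psi(\zeta)=\zeta\int_0^\infty\phi(r)e^{-\zeta r}dr$$
is analytic and bounded by a constant on $\mathrm{Re}\,\zeta\ge1$.

For such $\zeta$, put $s=\min(|\zeta|,t)$ and $j=\lfloor\theta sw'(s)\rfloor\le2w(t)$. Suppose first that $s$ is large, so that $j\ge1$. Since $uw'(u)$ is nondecreasing, $w(u)\ge w(s)+sw'(s)\log(u/s)$ for all $u>0$. This gives
$$(t/s)^j\le e^{\theta w(t)-\theta w(s)},\qquad\|\phi^{(j)}\|_\infty\le\sup_{u\ge1}u^je^{-\theta w(u)}\le s^{j+1}e^{-\theta w(s)}.$$
Integration by parts yields
$$\Psi(\zeta)=\sum_{i<j}\phi^{(i)}(0)\zeta^{-i}+\zeta^{1-j}\int_0^\infty\phi^{(j)}(r)e^{-\zeta r}dr.$$
By Lemma \ref{flat}, $|\Psi(\zeta)|\le(j+s^2)e^{-\theta w(s)}$. For bounded $s$ we use the boundedness of $\Psi$. Thus, for any fixed $\theta'\in(0,\theta)$,
$$\log|\Psi(1+iu)|\le C-\theta'w(\min(|u|,t)),\qquad u\in\mathbb R.$$

We apply the Poisson inequality on the line $\mathrm{Re}\,\zeta=1+y$, where $y=\eta m$ and $\eta>0$ is fixed. The function $w(\min(|u|,t))$ is even and nondecreasing in $|u|$, so its Poisson integral on this line is smallest on the real axis. On the whole line, therefore,
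$$\log|\Psi|\le C-\frac{2\theta'y}\pi\int_m^t\frac{w(u)}{u^2+y^2}\,du\le C-\frac{\theta'y\Lambda(m,t)}{1+\eta^2}\le C-\tau_2y,$$
provided that $\theta'$ is close to $\theta$ and $\eta$ is small. Plancherel's theorem for $\Psi(\zeta)/\zeta$ gives $\int_0^\infty\phi^2e^{-2(1+y)r}dr\le Ce^{-2\tau_2y}$. Since $\phi$ and $\phi'$ are bounded,
$$\sup_{[0,\tau_1]}|\phi|^3\le C\int_0^{\tau_1}\phi^2\le Ce^{-2(\tau_2-\tau_1)\eta m}.$$
This proves \eqref{small}.

Now let $\|f\|_\cH\le1$. By the Hahn--Banach theorem, the uniform distance from $f$ to $\cH_N$ equals $\int f\,d\nu$ for a measure $\nu$ with $\|\nu\|\le1$ that annihilates $\cH_N$. The function $h=\kappa*\nu$ vanishes at the nodes, and $[h]_\theta\le\sum_k\widehat\kappa(k)e^{\theta w(|k|)}\le C$. Furthermore,
$$\Big(\int f\,d\nu\Big)^2=\langle f,h\rangle_\cH^2\le\|h\|_\cH^2=\int h\,d\nu\le\|h\|_\infty.$$
We use \eqref{small} on the good event, and $\|f\|_\infty^2\le\kappa(0)$ on its complement. This gives \eqref{upper}. \qed

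\begin{theorem}\label{main}
Assume $\bf H_K$ and $\bf H_w$, and let $B>1$.

(i) If $\Lambda(1,\infty)<\infty$, then $c/N\le\cE_N\le\kappa(0)/(N+1)$ for all $N\ge1$. If $\Lambda(1,\infty)=\infty$, then $N\cE_N\to0$.

(ii) If $w(t)=o(t)$ and $\Lambda(\log R,R)\to\infty$ as $R\to\infty$, then
$$\lim_{N\to\infty}\Lambda\big(\log(1/\cE_N),\,N^{1/d}\big)=\tau_B.$$

(iii) If $w(t)\asymp t$, then $\log(1/\cE_N)\asymp N^{1/d}$ as $N\to\infty$.

\noindent The lower bounds on $\cE_N$ in (i) and (ii) hold for a constant target. Statements (ii) and (iii) also hold for $\cE_N^\infty$.
\end{theorem}

\noindent{\bf Proof:} (i) Constants belong to $\cH$, so the lower bound follows from \eqref{hard} and Lemma \ref{gap}(a).

For the upper bounds we use a standard online-to-batch argument, as in \cite{CCG}. Let $\Pi_j$ be the orthogonal projection of $\cH$ onto $\cH_j$. For $\|f\|_\cH\le1$, put $r_j=f-\Pi_jf$ and $p_M=\sup_x\|(I-\Pi_M)\mathbb K_x\|_\cH^2$. The function $r_j-r_{j+1}$ is orthogonal to $\cH_j$, and $r_{j+1}(X_{j+1})=0$. Hence, for $j\ge M$,
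$$r_j(X_{j+1})^2\le p_M\|r_j-r_{j+1}\|_\cH^2=p_M\big(\|r_j\|_\cH^2-\|r_{j+1}\|_\cH^2\big).$$
The left side has expectation $\E\|r_j\|_\rho^2$, and $\Pi_jf\in\cH_N$ for $j\le N$. Summing over $M\le j\le N$ gives
$$(N-M+1)\,\cE_N\le\sup_{\rho\in\cP_B}\E p_M\le\kappa(0).$$
The choice $M=0$ gives the first upper bound. In the quasi-analytic case, take $M=\lfloor N/2\rfloor$. The function $h=(I-\Pi_M)\mathbb K_x$ vanishes at the first $M$ nodes, and $h(x)=\|h\|_\cH^2$. By the Cauchy--Schwarz inequality, $[h]_{1/3}\le C\|h\|_\cH$. Any fixed $m$ is admissible in Proposition \ref{prop} when $M$ is large. So \eqref{small} gives $\limsup_M\sup_\rho\E p_M\le Ce^{-2cm}$, and we let $m\to\infty$.

(ii) Put $R=N^{1/d}$, and for $\tau>0$ define $m_\tau$ by $\Lambda(m_\tau,R)=\tau$. By hypothesis, $m_\tau\ge\log R$ for large $N$. Since $w(t)=o(t)$, we have, for fixed $T>1$ and $x\to\infty$,
\begin{equation}\label{slow}
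\Lambda(x,Tx)\to0,\qquad\Lambda(w(x),x)\to0.
\end{equation}
The second limit follows from the first, because $\Lambda(w(x),x)\le\Lambda(w(x),Tw(x))+1/T$.

Let $\tau>\tau'>\tau_B$, and choose $\theta<1$ with $\theta\tau>\tau'$. Apply Proposition \ref{prop} with $\tau'$, and with $t=c_0R$. By \eqref{slow}, for large $N$ we have $\theta\Lambda(m_\tau,t)\ge\tau'$ and $m_\tau\le w(t)$. Thus $\log(1/\cE_N^\infty)\ge cm_\tau$.

Let $0<\tau<\tau_B$ and $\rho=\rho_N$. For large $N$, with probability at least $1/4$, the nodes avoid $U_{\tau_B}$ and satisfy Lemma \ref{coef}. The $L^2(P)$ projection $\kappa*\nu$ of $1$ onto $\cH_N$ has norm at most one. So on this event $\|\nu\|\le e^{Cw(R)}\le e^R$. Lemma \ref{gap}(b), with $L=R$, gives $\cE_N\ge ce^{-2m_\tau}/N$. As $m_\tau\ge\log R$, we get $\log(1/\cE_N)\le Cm_\tau$.

By \eqref{slow}, constant factors in the lower limit of integration do not affect the limit of $\Lambda$. Letting $\tau$ tend to $\tau_B$ from both sides proves (ii).

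(iii) The upper bound on $\cE_N^\infty$ is \eqref{upper}, with $\theta=1/2$ and $m$ a small fixed multiple of $t$. For the lower bound, take $\rho=P$ and $2N$ orthonormal real trigonometric functions of degree at most $CN^{1/d}$. Their squared distances to any space of dimension $N$ sum to at least $N$. So one of them has expected squared distance at least $1/2$ from $\cH_N$. Its norm in $\cH$ is at most $e^{CN^{1/d}}$. \qed

\medskip
The hard law \eqref{hard} depends on $N$, but the obstruction in (i) also occurs for a single law.

\begin{corollary}\label{fixed}
Let $\Lambda(1,\infty)<\infty$ and $a_N\to0$. There is $\rho\in\cP_B$ such that
$$e_N(\rho):=\E\inf_{g\in\cH_N}\|1-g\|_\rho^2>a_N/N\quad\text{for infinitely many }N.$$
\end{corollary}

\noindent{\bf Proof:} The set $\cP_B$ is complete in total variation. The function $e_N$ is continuous at every law whose density is bounded below. Indeed, the $L^2(\rho)$ Gram matrix of distinct kernel sections is then invertible, and dominated convergence applies. Since $B>1$, the laws $\rho_0$ that vanish on some ball $U_r$ are dense in $\cP_B$. For each of them, the laws \eqref{hard} tend to $\rho_0$, and $e_N(\rho_N)\ge c_r^2/(4N)$ by Lemma \ref{gap}(a). So, for each $M$, the set $\bigcup_{N\ge M}\{e_N>a_N/N\}$ has dense interior. Baire's theorem gives a law in all these sets. \qed

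\section{Empirical risk and truncation order of the TKRR estimator}

We now consider the risk used in \cite{BK}, with the best regularization parameter:
$$\cR_{n,N}=\inf_{\lambda\ge0}\ \sup_{\rho\in\cP_B}\ \sup_{\|f^*\|_\cH\le1}\ \E\|\widehat f_{N,\lambda}-f^*\|_n^2,\qquad1\le N\le n.$$
The value $\lambda=0$ is allowed, since $A_N$ has full rank almost surely. Let $\mu_1\ge\dots\ge\mu_N$ be the singular values of $A_N$, and let $g_\lambda$ be the estimator \eqref{tkrr} computed from noiseless data. Conditionally on the design, the risk equals
\begin{equation}\label{bv}
\|g_\lambda-f^*\|_n^2+\frac{\sigma^2}nV_\lambda,\qquad V_\lambda=\sum_{j=1}^N\Big(\frac{\mu_j^2}{\mu_j^2+\lambda}\Big)^2\le N.
\end{equation}

In this section $\beta>0$, so that
\begin{equation}\label{tail}
\sum_{|k|>R}\widehat\kappa(k)\le Ce^{-w(R)/2}.
\end{equation}
Define $D_n$ by $w(D_n^{1/d})=\log n$. Truncate $\kappa$ at $R=CD_n^{1/d}$. This shows that $A_N$, for every $N\le n$, is within $1/n$ in Frobenius norm of a matrix of rank $O(D_n)$. Consequently, full KRR with regularization $1/n$ has variance $O(D_n/n)$. Its squared bias is at most $1/n$. So its risk is $O(D_n/n)$ for every design, and this is our benchmark.

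A lower bound in $L^2(\rho)$ does not by itself bound the empirical risk, because a function with huge coefficients could oscillate between the design points. The next lemma excludes this, unless the variance is already large.

\begin{lemma}\label{emp}
Let $\beta>0$, $\rho=\rho_N$ and $f^*=1$. There is $c_1\in(0,1)$ such that the following holds for large $n$. Let $J\ge D_n$ be an integer with $J\log J\le c_1n/N$. With probability at least $1/4$, the first $N$ nodes avoid $U_{\tau_B}$, and $g_\lambda=\kappa*\nu$ satisfies
$$\|\nu\|\le e^{Cw(J^{1/d})},\qquad\|g_\lambda-1\|_n\ge\frac{\|g_\lambda-1\|_P}{2\sqrt N}-\frac2n$$
for every $\lambda\ge0$ such that $N\le J$ or $V_\lambda<J/4$.
\end{lemma}

\noindent{\bf Proof:} Apply Lemma \ref{coef} to $X_1,\dots,X_J$, and recall that $\|\cdot\|_P\le C\|\cdot\|_\cH$ and $n\le e^{w(J^{1/d})}$. With probability tending to one, the least eigenvalue of $\frac1n[\mathbb K(X_i,X_j)]_{i,j\le J}$ is at least $e^{-Cw(J^{1/d})}$. By interlacing, the same bound holds for $\mu_{\min(J,N)}$. If $N>J$ and $V_\lambda<J/4$, then $\lambda>\mu_J^2$. So in both cases $\mu_N^2+\lambda\ge\mu_{\min(J,N)}^2$. The coefficient vector $\omega$ of $g_\lambda$ then satisfies
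$$\|\nu\|\le\frac{\sqrt N}n|\omega|\le(\mu_N^2+\lambda)^{-1/2}\le e^{Cw(J^{1/d})}.$$
By \eqref{tail}, $g_\lambda-1$ is uniformly within $1/n$ of a trigonometric polynomial of degree at most $CJ^{1/d}$. These polynomials form a space of dimension $O(J)$. Apply the matrix Chernoff inequality with $a=1/(2N)$. If $c_1$ is small, then with probability tending to one, $\|p\|_n^2\ge\|p\|_P^2/(4N)$ for all $p$ in this space. The triangle inequality gives the second estimate. Finally, the first $N$ nodes avoid $U_{\tau_B}$ with probability at least $1/2$. \qed

\begin{theorem}\label{risk}
Assume $\bf H_K$ and $\bf H_w$ with $\beta>0$. Fix $B>1$ and $\sigma>0$. The following bounds hold for large $n$.

(i) Let $\Lambda(1,\infty)<\infty$. Then $\cR_{n,N}\le C(1/N+D_n/n)$ for all $N\le n$, and
$$\cR_{n,N}\ge\frac c{N\log(n/N)}\qquad\text{if }N\le\frac{cn}{D_n\log D_n}.$$
In particular, the risk $O(D_n/n)$ is attained with $N\asymp n/D_n$, and it requires $N\gtrsim n/(D_n\log D_n)$.

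(ii) Let $w(t)=bt/\log t$ for large $t$. Put $\gamma=\exp(\pi\tau_B/(2b))$, and fix $0<\eta<1/2$. Then
\begin{align*}
\cR_{n,N}&\ge n^{-\eta}&&\text{if }N\le(\log n)^{d\gamma-\eta},\\
\cR_{n,N}&\le CN/n&&\text{if }N\ge(\log n)^{d\gamma+\eta},\\
\cR_{n,N}&\ge(\log n)^{d\gamma-\eta}/n&&\text{if }N\le n^{1-\eta}.
\end{align*}

(iii) Let $w(t)\asymp t$, so that $D_n\asymp\log^dn$. Then $\cR_{n,N}\le CN/n$ if $N\ge C\log^dn$, and $\cR_{n,N}\ge n^{-1/2}$ if $N\le c\log^dn$.
\end{theorem}

\noindent{\bf Proof:} We start with the upper bounds. With $\lambda=0$, formula \eqref{bv} gives $\cR_{n,N}\le\cE_N^\infty+\sigma^2N/n$. In case (ii), for large $m$ and $R$,
\begin{equation}\label{denjoy}
\Lambda(m,R)=\frac{2b}\pi\log\frac{\log R}{\log m}.
\end{equation}
So Theorem \ref{main}(ii) gives $\log(1/\cE_N^\infty)=N^{1/(d\gamma)+o(1)}$. In case (iii) we use Theorem \ref{main}(iii). In both cases $\cE_N^\infty\le1/n$ in the stated range.

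For (i) we need an approximant with small coefficients. Let $T_j=\sum_{i\le j}\mathbb K_{X_i}\otimes\mathbb K_{X_i}$ and $r_j=(I+T_j)^{-1}f^*$. Then
$$f^*-r_j=\sum_{i\le j}r_j(X_i)\mathbb K_{X_i},\qquad\sum_{i\le j}r_j(X_i)^2\le\langle f^*,r_j\rangle_\cH\le1.$$
The Sherman--Morrison formula gives
$$r_j(X_{j+1})^2\le(1+\kappa(0))\,\langle f^*,r_j-r_{j+1}\rangle_\cH.$$
Summing over $j\le N$, we find a nonrandom $j\le N$ with $\E\|r_j\|_\rho^2\le C/N$. For this $j$, $\E\|r_j\|_n^2\le1/n+C/N$. Now $g_\lambda$ minimizes $\|g-f^*\|_n^2+\lambda|\omega|^2/n$, and $f^*-r_j$ has a coefficient vector with $|\omega|\le n$. So, for $\lambda=n^{-2}$, the expected squared bias is at most $2/n+C/N$. The low rank approximation of $A_N$ gives $V_\lambda\le CD_n+1$. This proves the upper bound in (i).

For the lower bounds in (i) and (ii) we use Lemma \ref{emp}. Rescaling the constant target to unit norm changes the bias only by a constant factor.

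In (i), let $J$ be the largest integer with $J\log J\le c_1n/N$. In the stated range, $J\ge D_n$ and $J\asymp(n/N)/\log(n/N)$. On the event of the lemma, either $V_\lambda\ge J/4$, or Lemma \ref{gap}(a) gives $\|g_\lambda-1\|_n^2\ge c/N$. By \eqref{bv}, $\cR_{n,N}\ge c\min(J/n,1/N)$, as required.

In (ii), choose $1<\gamma'<\gamma''<\gamma$ with $d\gamma'>d\gamma-\eta$, and put
$$J=\lceil(\log n)^{d\gamma'}\rceil,\qquad L=J^{1/d},\qquad m=L^{1/\gamma''}=o(\log n).$$
For $N\le n^{1-\eta}$ and large $n$, Lemma \ref{emp} applies, and its bound on $\|\nu\|$ is at most $e^L$. By \eqref{denjoy}, $\Lambda(m,L)=\frac{2b}\pi\log\gamma''<\tau_B$. So, on the event of that lemma, Lemma \ref{gap}(b) gives
$$\|g_\lambda-1\|_n^2\ge n^{-o(1)}/N\qquad\text{whenever }N\le J\text{ or }V_\lambda<J/4.$$
For $N\le J$ this proves the first bound. In general it gives $\cR_{n,N}\ge c\min(J/n,n^{-o(1)}/N)$, which proves the third.

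In (iii), take $\rho=P$ and the $2N$ functions from the proof of Theorem \ref{main}(iii). By the matrix Chernoff inequality, their empirical Gram matrix is at least $I/2$ with probability at least $1/2$. On this event, their squared empirical distances to $\cH_N$ sum to at least $N/2$. Hence $\cR_{n,N}\ge ce^{-CN^{1/d}}$, which proves the last claim. \qed

\begin{remark}
In case (ii), full KRR has risk at most $(\log n)^{d+o(1)}/n$. The best TKRR risk with at most $n^{1-\eta}$ columns is $(\log n)^{d\gamma+o(1)}/n$, and $\gamma>1$. So polylogarithmically many columns give an almost parametric rate, but even $n^{1-\eta}$ columns do not give the KRR rate. For $d=1$, we have $\gamma=\exp\big(\pi^2(1-1/B)/(2b)\big)$.
\end{remark}

\begin{remark}\label{H3}
Our kernels and laws satisfy hypotheses $\bf H_0$, $\bf H_1$ and, almost surely, $\bf H_2$ of \cite{BK}. Hypothesis $\bf H_3$ of that paper concerns the projection $\pi_Nf^*$ onto the first $N$ eigenfunctions and the corresponding truncated kernel $\mathbb K_N$. It requires $\pi_Nf^*=\frac1n\sum_{j\le N}\omega_j'\mathbb K_N(X_j,\cdot)$ with $|\omega'|^2\le n$. By the Cauchy--Schwarz inequality, this forces $\|\pi_Nf^*\|_\infty\le\kappa(0)\sqrt{N/n}$. No fixed nonzero target satisfies this when $N\to\infty$ and $N=o(n)$. Our lower bounds therefore concern the removal of $\bf H_3$, and they do not contradict statements that assume it.
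\end{remark}

\section{Examples}

\subsection{Sobolev kernels}

Let $\widehat\kappa(k)\asymp(1+|k|^2)^{-s}$ with $2s>d$. This includes the periodic Mat\'ern kernels. By Theorem \ref{main}(i), every estimator with values in $\cH_N$ has worst-case prediction risk $\E\|\widehat f-f^*\|_\rho^2\ge c/N$ over $\cP_B$. This covers the TKRR and the plain Nystr\"om estimator of \cite{RCR}. The usual rate $n^{-2s/(2s+d)}$ therefore requires
$$N\gtrsim n^{2s/(2s+d)}.$$
This exponent increases to one with the smoothness $s$, whereas the effective dimension $n^{d/(2s+d)}$ decreases.

\subsection{Compactly supported kernels}

Theorem \ref{risk} does not cover polynomial decay, and its part (i) leaves a factor $\log(n/N)$ between the two bounds. For compactly supported kernels, we obtain the empirical lower bound $c/N$ in both cases.

Let $w(t)=s\log(1+t^2)$ with $2s>d$, or $w(t)=bt^\beta$ with $0<\beta<1$. Let $F$ be the product \eqref{ingham} for $r=\tau_B/4$, and put
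$$\kappa(x)=\Big(\sum_kF(|k|)^2e^{ik\cdot x}\Big)\Big(\sum_ke^{-w(|k|)}e^{ik\cdot x}\Big).$$
The first factor vanishes outside $U_{\tau_B/2}$. We have $w(u+v)\le w(u)+w(v)+C$, $\sum_kF(|k|)^2e^{w(|k|)}<\infty$ and $F(0)=1$. It follows that $\widehat\kappa(k)\asymp e^{-w(|k|)}$, so $\bf H_K$ holds.

Under $\rho_N$, all functions in $\cH_N$ vanish on $U_{\tau_B/2}$ with probability at least $1/2$. Independently, each of the other $n-N$ design points falls in this ball with probability at least $c/N$. Hence every estimator with values in $\cH_N$ satisfies, for $f^*=1$,
$$\E\|\widehat f-f^*\|_n^2\ge c/N,\qquad N\le n/2.$$
For $d=1$ and the first weight, the ordered eigenvalues are of order $j^{-2s}$ and the eigenfunctions are uniformly bounded. The rule $N\asymp n^{1/(2s+1)}$ of \cite{BK} then has worst-case empirical risk at least $cn^{-1/(2s+1)}$. The rate $n^{-2s/(2s+1)}$ requires $N\gtrsim n^{2s/(2s+1)}$. So $\bf H_3$ cannot be removed from the polynomial case of \cite[Proposition 1]{BK}. By Theorem \ref{risk}(iii), the order $N\asymp\log n$ of the exponential case does hold without $\bf H_3$ for periodic kernels on the circle with $w(t)\asymp t$, with a suitable constant and $\lambda=0$.

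\begin{thebibliography}{99}
\bibitem{Bach} F. Bach, Sharp analysis of low-rank kernel matrix approximations, COLT, 2013.
\bibitem{Bang} T. Bang, The theory of metric spaces applied to infinitely differentiable functions, Math. Scand. 1 (1953), 137--152.
\bibitem{Belkin} M. Belkin, Approximation beats concentration? An approximation view on inference with smooth radial kernels, COLT, 2018.
\bibitem{BK} A. Ben Saber and A. Karoui, A distribution free truncated kernel ridge regression estimator and related spectral analyses, arXiv:2301.07172.
\bibitem{BG} Yu. Brudnyi and M. Ganzburg, An extremal problem for polynomials of $n$ variables, Izv. Akad. Nauk SSSR Ser. Mat. 37 (1973), 344--355.
\bibitem{Car} T. Carleman, Les fonctions quasi analytiques, Gauthier-Villars, Paris, 1926.
\bibitem{CCG} N. Cesa-Bianchi, A. Conconi and C. Gentile, On the generalization ability of on-line learning algorithms, IEEE Trans. Inform. Theory 50 (2004), 2050--2057.
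\bibitem{Hir} I. I. Hirschman, On the distribution of zeros of functions belonging to certain quasianalytic classes, Amer. J. Math. 72 (1950), 396--406.
\bibitem{Ing} A. E. Ingham, A note on Fourier transforms, J. London Math. Soc. 9 (1934), 29--32.
\bibitem{JAT} D. Janz, A. Akhavan and A. B. Tsybakov, Maximum effective dimension and information gain, arXiv:2608.24450.
\bibitem{JM} B. Jaye and M. Mitkovski, Quantitative uniqueness properties for $L^2$ functions with fast decaying, or sparsely supported, Fourier transform, arXiv:1808.02149.
\bibitem{Kar} T. Karvonen, Bumps and polynomials in RKHSs of translation-invariant kernels, arXiv:2102.10628.
\bibitem{NSV} F. Nazarov, M. Sodin and A. Volberg, Lower bounds for quasianalytic functions, I. How to control smooth functions?, arXiv:math/0208233.
\bibitem{Rai} A. Rainer, Effective quasianalytic Remez inequalities on tame sets, arXiv:2606.08183.
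\bibitem{RCR} A. Rudi, R. Camoriano and L. Rosasco, Less is more: Nystr\"om computational regularization, NIPS, 2015.
\bibitem{Tal} M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IH\'ES 81 (1995), 73--205.
\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012), 389--434.
\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl. 16 (1971), 264--280.
\bibitem{VB} E. Vazquez and J. Bect, Pointwise consistency of the kriging predictor with known mean and covariance functions, arXiv:0912.1479.
\bibitem{YPW} Y. Yang, M. Pilanci and M. J. Wainwright, Randomized sketches for kernels: Fast and optimal non-parametric regression, arXiv:1501.06195.
\bibitem{Yar} D. Yarotsky, Examples of inconsistency in optimization by expected improvement, arXiv:1109.1320.
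\end{thebibliography}
\end{document}
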